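\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\E{{\mathbb E}}
\def\calS{{\cal S}}
\def\calJ{{\cal J}}
\def\KL{{\rm KL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\title{How Many Records Must Be Disclosed for Transfer Learning with Quantile Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small target study can borrow strength from many sources, but the sources often will not hand over their records. We study sparse quantile regression when each of $K$ sources, holding $n$ records, publishes one summary of arbitrary form and length. Disclosure is measured by the total number $T$ of records that an attacker can single out from the summaries. For $s$-sparse coefficients within distance $d$ of the target, $n_0$ target observations, and conditional error densities of smoothness $\alpha$, we show that the minimax squared error is
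\[
\frac{s}{nK}+\min\Big\{\Big(\frac sn\Big)^{\alpha+1},\frac{s^2}{nT}\Big\}+\min\Big\{d^2,\frac s{n_0}\Big\},
\]
up to logarithmic factors. Thus the pooled rate can be reached with essentially no record singled out until $K$ is about $(n/s)^\alpha$. Past that point, about $s$ records per source must be singled out, however the summaries are encoded, and that many suffice. One-shot differentially private methods therefore have an error floor, even with a privacy parameter proportional to the dimension. The lower bound turns any sufficiently accurate protocol into an attack. Two polynomial-time procedures attain it.
\end{abstract}

\section{Introduction}

Quantile regression (Koenker and Bassett, 1978) is a standard tool when the event of concern lies in a tail, such as a hard landing, a long hospital stay or a large loss. The population of interest is often small, while related data are spread over many airlines, hospitals or firms. Transfer learning uses such data to improve the fit at the target. Li et al.\ (2022) and Tian and Feng (2023) developed it for sparse linear and generalized linear models. Quantile versions are due to Huang et al.\ (2022), Zhang and Zhu (2022), Jin et al.\ (2024) and Bai et al.\ (2024). In practice, a data holder may be unwilling either to share records or to take part in an iterative computation. It may agree only to publish a summary once.

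The method of Jin et al.\ (2024) comes close to this format. Each source fits its own model and forms the surrogate responses of Chen et al.\ (2020), after which fusion is a least squares problem. The analysis of the surrogate leaves a remainder of order $s\log p/n$ at each source, and the number of informative sources is assumed bounded. The authors end by asking for ``transfer learning without transfer'', which would keep the benefit of pooling while the raw data stay confidential. Is that possible when there are many sources? If it is not, how much must be given away?

Existing results leave this open. Volgushev et al.\ (2019) showed that averaging local quantile fits in fixed dimension is efficient only if $K=o(n)$, but this concerns one estimator. Iterative methods relax such restrictions through further rounds (Chen et al., 2020; Tan et al., 2022; Li and Wang, 2026). Lower bounds for general one-shot protocols restrict the number of bits (Arjevani and Shamir, 2015; Salehkaleybar et al., 2021), so they say nothing about long summaries. Bounds for federated differential privacy, such as that of Auddy et al.\ (2026), discount the sample size of each site. Brown et al.\ (2021) and Feldman et al.\ (2025) proved that accurate learners in certain classification problems must retain much information about their training data. Those results are the closest in spirit to ours, but they concern a single learner and measure mutual information.

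We determine the whole trade-off between accuracy and disclosure, up to logarithmic factors, with no restriction on the summaries themselves. Disclosure is measured by a counting version of the singling out of Cohen and Nissim (2020). The answer has an abrupt transition. Under the Lipschitz condition on the error density used by Jin et al.\ (2024), up to about $n/s$ sources can be pooled with essentially no record singled out. With more sources, the pooled rate costs about $s$ records per source. Additional smoothness delays the transition and leaves this cost unchanged. The main step is an inequality that bounds the statistical information in an arbitrary summary by the success of an attack built from it. Our model allows the errors to depend on the features, and the lower bound uses this freedom.

Section~\ref{sec:model} defines the model and the measure of disclosure. Section~\ref{sec:proc} gives the procedures, and Section~\ref{sec:theory} states the matching bounds. Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendix.

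\section{One-Shot Transfer Learning Setup for Quantile Regression}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the other usual vector norms. The indicator function is $I(\cdot)$, and $a\wedge b=\min(a,b)$. Constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the quantile level $\tau\in(0,1)$ and on the fixed numbers $\kappa,\alpha$ of Section~\ref{sec:theory}.

Site $0$ is the target and sites $1,\dots,K$ are the sources. At site $k$,
\begin{equation}\label{eq:model}
y=x^\top\beta^{(k)}+\epsilon,\qquad \P(\epsilon\le0\mid x)=\tau,\qquad x\in\R^p .
\end{equation}
The law of $x$ and the conditional law of $\epsilon$ are unknown and may differ between sites. The target has $n_0$ records, each source has $n$, and all records are independent. Put
\[
N=nK,\qquad L=\log(pN)\ge1 .
\]
In a \emph{one-shot protocol}, source $k$ computes a release $M_k$ from its own records and its own random numbers. The release may take values in any standard Borel space. The target then computes $\widehat\beta$ from its records and $M_1,\dots,M_K$.

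A ban on sending raw records would be vacuous, since one real number can encode a data set. We therefore count what can be extracted from a release.

\begin{definition}[Disclosure]\label{def:disc}
Consider a source with law $P$, records $(x_i,y_i)_{i\le n}$ and release $M$. An \emph{attack} has two parts, both of which may depend on $P$.
\begin{itemize}
\item[(i)] A function $\varpi$ with values in $[0,1/2]$. Given the records and $M$, each record is leaked with its index, independently, with probability $\varpi(x_i,y_i)$.
\item[(ii)] A possibly randomized rule that maps $M$ and the leaked records to a set $\calS\subset\R^p$ with $P(x\in\calS)\le e^{-p}$.
\end{itemize}
Record $i$ is \emph{singled out} if it was not leaked and $x_i\in\calS$. The \emph{disclosure} $D_k$ of source $k$ is the supremum of the expected number of records singled out, over all attacks and all single-site laws allowed by Assumptions~\ref{a1}--\ref{a3}. The \emph{total disclosure} is $\sum_kD_k$.
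\end{definition}

The attacker thus knows part of the data and must give a description that fits a new individual in the data, but fits almost nobody in the population. The use of a set of negligible probability comes from Cohen and Nissim (2020). We count the records it captures and allow side information. A published record with continuous features can be singled out. So can a standard Gaussian feature vector that is reconstructed to within a small multiple of $\sqrt p$. Without any release, the total disclosure is at most $Ne^{-p}$.

For $T\ge1$, let $R^*(T)$ be the infimum of all $\xi$ for which some protocol with total disclosure at most $T$ satisfies $\P(\|\widehat\beta-\beta^{(0)}\|^2>\xi)\le1/4$ throughout the model. Our aim is to determine $R^*(T)$.

\section{Estimation Procedures with Limited Disclosure}\label{sec:proc}

The target would like to evaluate the score $G_k(\theta)=\E[x\{\tau-I(y\le x^\top\theta)\}]$ of each source at points $\theta$ that the source does not know. For a pilot vector $b$, put $e=y-x^\top b$ and $\Delta=x^\top(\theta-b)$. Then
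\begin{equation}\label{eq:split}
G_k(\theta)=\E[x\{\tau-I(e\le0)\}]-\E[x\{I(e\le\Delta)-I(e\le0)\}].
\end{equation}
The first term is a single vector. The second involves only records with small residuals, which is also the basis of the preprocessing method of Portnoy and Koenker (1997). We give two ways to release the second term.

\subsection{Releases at the Sources}

To \emph{blur a vector at radius $B$} means to add $20(\alpha+1)Bz/\sqrt p$ to it, with a fresh $z\sim N(0,I_p)$. The tuning constants below are taken large enough for the proofs. Let $\rho_\tau(u)=u\{\tau-I(u\le0)\}$.

\medskip\noindent{\bf Step 1 (Local fit):} On $\lfloor n/2\rfloor$ of its records, source $k$ minimizes the average of $\rho_\tau(y_i-x_i^\top\theta)$ plus $C\sqrt{L/n}\,\|\theta\|_1$. It blurs the minimizer at radius $C\sqrt{sL/n}$ and releases the result $b_k$. With high probability $\|b_k-\beta^{(k)}\|\le r$, where $r\asymp\sqrt{sL/n}$. Set $h=r+C_hd$ for a constant $C_h\ge1$, with $d$ as in Assumption~\ref{a1}.

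\medskip\noindent{\bf Step 2 (Scores at the pilot):} From its other records the source forms $J=\lceil2\kappa^5L\rceil$ batches of size $n_1=\lfloor n/(2J)\rfloor$. Let $e_i=y_i-x_i^\top b_k$. For batch $j$ it averages $x_i\{\tau-I(e_i\le0)\}$, blurs the average at radius $C\sqrt{pL/n}$, and releases the result $g_{kj}$.

\medskip\noindent{\bf Step 3a (Polynomial release):} For each batch record with $0<e_i\le\alpha h$, the source releases the integer $\lceil e_i/h\rceil$ and $\alpha+1$ copies $\widetilde x_{i0},\dots,\widetilde x_{i\alpha}$ of $x_i$, blurred independently at radius $C\sqrt p$. These determine
\[
Y_i(\theta)=\widetilde x_{i0}\sum_{l=1}^{\alpha}\frac{\nabla_l(e_i)}{l!}\prod_{t=1}^l\Big\{\frac{\widetilde x_{it}^\top(\theta-b_k)}h-t+1\Big\},\qquad
\nabla_l(e)=\sum_{t=0}^l(-1)^{l-t}\binom ltI(e\le th).
\]
For all other records the same formula gives $Y_i=0$. Independent noisy copies were used to estimate polynomial gradients by Cesa-Bianchi et al.\ (2011) and Zheng et al.\ (2017).

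\medskip\noindent{\bf Step 3b (Sampled release):} Alternatively, each batch record with $|e_i|\le hL$ is published in full, independently with probability $\varrho=1\wedge\{T/(4\kappa NhL)\}$. For a published record set
\[
Y_i(\theta)=\varrho^{-1}x_i\{I(y_i\le x_i^\top\theta)-I(e_i\le0)\},
\]
and set $Y_i=0$ for the others. Subsampling guided by a pilot fit is familiar from Fithian and Hastie (2014).

\subsection{Fusion at the Target}

\noindent{\bf Step 4 (Fusion):} The target forms the score estimates
\[
S_j(\theta)=\frac1K\sum_{k=1}^K\Big\{g_{kj}-\frac1{n_1}\sum_{i\text{ in batch $j$ of source }k}Y_i(\theta)\Big\}.
\]
It starts from $\theta_0=b_1$ and, with $\gamma=\kappa^{-3}$, iterates
\[
\theta_j={\rm soft}_{\gamma\lambda}\{\theta_{j-1}+\gamma S_j(\theta_{j-1})\},\qquad j=1,\dots,J.
\]
Here ${\rm soft}_t$ is coordinatewise soft thresholding at level $t$. We take $\lambda=CL/\sqrt N$ for the polynomial release and $\lambda=C(L/\sqrt N+h\sqrt{L^3/T})$ for the sampled release. The output is $\widehat\beta=\theta_J$. No source is contacted again.

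Two easy cases are handled separately. If $d^2>sL/n_0$, nothing is released and $\widehat\beta$ is the penalized fit on the target data, with penalty level $C\sqrt{L/n_0}$. Otherwise, if $K<C_0L$ for the constant $C_0$ below, we take $\widehat\beta=b_1$.

\section{Theoretical Analysis}\label{sec:theory}

Fix an integer $\alpha\ge1$ and a constant $\kappa\ge8/\tau_*$, where $\tau_*=\tau\wedge(1-\tau)$. The first three assumptions apply to every site.

\begin{assumption}[Sparsity and similarity]\label{a1}
$\|\beta^{(k)}\|_0\le s$ and $\|\beta^{(k)}-\beta^{(0)}\|\le d$.
\end{assumption}

\begin{assumption}[Feature distributions]\label{a2}
For every unit vector $u$, $\E(x^\top u)^2\ge1/\kappa$ and $\E\exp\{(x^\top u)^2/\kappa^2\}\le2$.
\end{assumption}

\begin{assumption}[Error distributions]\label{a3}
The error has a conditional density $f(\cdot\mid x)\le\kappa$ with $f(0\mid x)\ge1/\kappa$. On $[-1/\kappa,1/\kappa]$, its derivatives of orders $0,\dots,\alpha-1$ exist and are bounded by $\kappa$, and the last is $\kappa$-Lipschitz.
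\end{assumption}

\begin{assumption}[Sample sizes]\label{a4}
For a sufficiently large constant $C_0$, we have $C_0L\le s\le p$ and $C_0sL^{\alpha+2}\le n_0\le n$.
\end{assumption}

Assumption~\ref{a1} covers sources within $\ell_1$ distance $d$ of the target. Assumption~\ref{a2} allows Gaussian features and an intercept, and puts no further limit on covariate shift. Assumption~\ref{a3} needs no moments. Its case $\alpha=1$ is the conditional form of the density assumption of Jin et al.\ (2024). Assumption~\ref{a4} involves $K$ only through its logarithm. If $p$ and $K$ are polynomial in $n$ and $n_0\asymp n$, it allows $s$ to range from a multiple of $\log n$ to nearly $n$.

\begin{theorem}[Accuracy and disclosure of the procedures]\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a4} hold.
\begin{itemize}
\item[(i)] The polynomial release has total disclosure at most $1$. With probability at least $1-1/N$,
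\[
\|\widehat\beta-\beta^{(0)}\|^2\lesssim\frac{sL^2}N+\Big(\frac{sL}n\Big)^{\alpha+1}+\Big(d^2\wedge\frac{sL}{n_0}\Big).
\]
\item[(ii)] For $T\ge n$, the sampled release has total disclosure at most $T$. With probability at least $1-1/N$,
\[
\|\widehat\beta-\beta^{(0)}\|^2\lesssim\frac{sL^2}N+\frac{s^2L^4}{nT}+\Big(d^2\wedge\frac{sL}{n_0}\Big).
\]
\end{itemize}
\end{theorem}

Our main result is that no other encoding does better, apart from logarithms.

\begin{theorem}[Lower bound for arbitrary releases]\label{thm:lower}
Let Assumption~\ref{a4} hold and let $T\ge1$. For every one-shot protocol with total disclosure at most $T$, there are laws satisfying \eqref{eq:model} and Assumptions~\ref{a1}--\ref{a3}, all with $x\sim N(0,I_p)$, under which, with probability at least $1/2$,
\[
\|\widehat\beta-\beta^{(0)}\|^2\gtrsim\frac sN+\min\Big\{\frac{(s/n)^{\alpha+1}}{L^{\alpha+2}},\frac{s^2}{nTL^2}\Big\}+\Big(d^2\wedge\frac s{n_0}\Big).
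\]
\end{theorem}

In the hard laws, a small part of the coefficient is carried by a fast oscillation of the error density. The phase of the oscillation at a record depends on $x_i^\top\beta^{(0)}$. A single source cannot estimate $\beta^{(0)}$ well enough to compute this phase. The target may know $\beta^{(0)}$ well, but it also needs $x_i$. Lemma~\ref{lem:key} makes this precise: up to a negligible term, the information in any release is bounded by its disclosure times a bound on the information in one record.

\begin{corollary}[Minimax rate and the disclosure threshold]\label{cor:rate}
Under Assumptions~\ref{a1}--\ref{a4}, for every $T\ge1$,
\[
L^{-\alpha-2}\,\xi(T)\lesssim R^*(T)\lesssim L^{\alpha+3}\,\xi(T),\qquad
\xi(T)=\frac sN+\min\Big\{\Big(\frac sn\Big)^{\alpha+1},\frac{s^2}{nT}\Big\}+\Big(d^2\wedge\frac s{n_0}\Big).
\]
In particular, let $d=0$. Then $R^*(T)\lesssim L^{\alpha+3}s/N$ holds with $T=1$ if $K\le(n/s)^\alpha$, and with $T=Ks$ for every $K$. Conversely, for any $\mu\ge1$,
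\[
R^*(T)\le\frac{\mu s}N\quad\text{and}\quad K\ge C\mu L^{\alpha+2}\Big(\frac ns\Big)^\alpha
\qquad\text{imply}\qquad \frac TK\ge\frac{c\,s}{\mu L^{\alpha+2}} .
\]
\end{corollary}

The function $\xi(T)$ is constant for $1\le T\le s(n/s)^\alpha$, so disclosing fewer records than this does not improve the rate. For $\alpha=1$ the floor on $\|\widehat\beta-\beta^{(0)}\|$ is $s/n$ up to logarithms. This is the size of the remainder in the analysis of the surrogate response. With heteroscedastic errors, no one-shot correction can remove that remainder while keeping disclosure small.

The lower bound also applies under other confidentiality requirements. A release is $(\varepsilon_0,\delta_0)$-differentially private if changing one record raises the probability of any event to at most $e^{\varepsilon_0}$ times its value plus $\delta_0$.

\begin{corollary}[Privacy and memorization]\label{cor:dp}
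Let Assumption~\ref{a4} hold.
\begin{itemize}
\item[(i)] If every release is $(p/2,1/K)$-differentially private, then under some laws in the model $\|\widehat\beta-\beta^{(0)}\|^2\gtrsim(s/n)^{\alpha+1}L^{-\alpha-2}$ with probability at least $1/2$.
\item[(ii)] If the mutual information between $M_k$ and the records of source $k$ is at most $I_k$ under every allowed law, then Theorem~\ref{thm:lower} holds with $T=1+2\sum_kI_k/p$.
\end{itemize}
\end{corollary}

The bound in (i) depends on $K$ only through $L$, although the privacy parameter is as large as $p/2$.

\section{Discussion}\label{sec:disc}

Transfer learning without transfer is possible for about $(n/s)^\alpha$ sources. Beyond that number, publishing a well-chosen sample of raw records is a nearly optimal use of any disclosure budget.

The scope of this conclusion has limits. The bounds match only up to powers of $L$, and the constants in the lower bound are far from practical. The hard laws are heteroscedastic, so the lower bound does not cover the submodel of Jin et al.\ (2024) in which errors are independent of the features. The procedures use $s$ and $d$ and take the informative sources as given. Small disclosure in the sense of Definition~\ref{def:disc} is a weak protection. This strengthens the lower bound, but it means that the polynomial release should not be regarded as private in a stronger sense.

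The attack in our proof knows the population law and need not run in polynomial time. It would be interesting to know whether an efficient attack exists. Protocols with secrets shared between sources, such as secure aggregation, also lie outside our model.

\appendix
\section{Proofs}

Put $\nu=e^{-10L}$. The constant $C_0$ is chosen after the other constants in each argument. Thus $L$ is large, and $e^{-cp}\le e^{-cs}\le\nu$ for each constant $c$ that appears.

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $F(\cdot\mid x)$ be the conditional distribution function of the error at a site. Assumption~\ref{a3} gives, for all real $z$,
\begin{equation}\label{eq:taylor}
|f(z\mid x)-f(0\mid x)|\le C|z|,\qquad |F(z\mid x)-p_x(z)|\le C|z|^{\alpha+1},
\end{equation}
where $p_x$ is the Taylor polynomial of degree $\alpha$ at zero. For $|z|\le1/\kappa$ this is Taylor's theorem. For larger $|z|$ it follows because $f$, $F$ and the coefficients of $p_x$ are bounded. The matrix $H_k=\E\{f(0\mid x)xx^\top\}$ has eigenvalues in $[\kappa^{-2},\kappa^3]$. By \eqref{eq:taylor} and Assumption~\ref{a2},
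\begin{equation}\label{eq:linear}
\|G_k(\theta)+H_k(\theta-\beta^{(k)})\|\le C\|\theta-\beta^{(k)}\|^2 .
\end{equation}

\begin{lemma}\label{lem:conc}
Let $Y_1,\dots,Y_m\in\R^p$ be independent, with $m\le N$, and let $\ell=\lceil L\rceil$. Suppose every coordinate has second moment at most $V$ and $\ell$th absolute moment at most $B^\ell$. Then with probability at least $1-\nu$,
\[
\Big\|\frac1m\sum_i(Y_i-\E Y_i)\Big\|_\infty\lesssim\sqrt{\frac{VL}m}+\frac{BL}m .
\]
\end{lemma}

\begin{proof}
For independent centered real variables and $\ell\ge2$, Rosenthal's inequality in the form of Pinelis (1994, Theorem 4.1) states that
\[
\Big\|\sum_iU_i\Big\|_{L^\ell}\lesssim\Big(\ell\sum_i\E U_i^2\Big)^{1/2}+\ell\,\big\|\max_i|U_i|\big\|_{L^\ell}.
\]
A maximum over at most $pN$ terms increases an $L^\ell$ bound by a factor of at most $e$. Apply this to the maxima over $i$ and over coordinates, and use Markov's inequality.
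\end{proof}

The next bound is of the type proved by Belloni and Chernozhukov (2011). We include the convexity argument of van de Geer (2008) to obtain the probability level we need.

\begin{lemma}\label{lem:pilot}
Consider $m\ge C_0sL/3$ records from a site with coefficient $\beta$. The penalized fit with penalty level $\lambda_0=C\sqrt{L/m}$ has error at most $C'\sqrt{sL/m}$ with probability at least $1-\nu$.
\end{lemma}

\begin{proof}
Let ${\cal L}$ be the average quantile loss. For $\|u\|\le c$, \eqref{eq:taylor} gives
\[
\E\{{\cal L}(\beta+u)-{\cal L}(\beta)\}=\E\int_0^{x^\top u}\{F(z\mid x)-\tau\}\,dz\ge\frac{\|u\|^2}{2\kappa^2}-C\|u\|^3\ge c_1\|u\|^2 .
\]
Put $t=4\lambda_0\sqrt s/c_1\le c$ and ${\cal U}=\{u:\|u\|\le t,\ \lambda_0\|u\|_1\le c_1t^2\}$. Consider the largest absolute deviation of ${\cal L}(\beta+u)-{\cal L}(\beta)$ from its mean over ${\cal U}$. By symmetrization, contraction (Ledoux and Talagrand, 1991, Theorem 4.12) and Assumption~\ref{a2}, its $L^{\lceil L\rceil}$ norm is $\lesssim(t^2/\lambda_0)\sqrt{L/m}$. If the constant in $\lambda_0$ is large, the deviation is therefore at most $c_1t^2/4$ with probability at least $1-\nu$.

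On the boundary of ${\cal U}$ we have $c_1\|u\|^2+\lambda_0\|u\|_1\ge c_1t^2$. Also $\|\beta+u\|_1-\|\beta\|_1\ge\|u\|_1-2\sqrt s\,t$. Hence the penalized objective there exceeds its value at $\beta$ by at least $3c_1t^2/4-2\lambda_0\sqrt s\,t=c_1t^2/4$. By convexity, all minimizers lie in $\beta+{\cal U}$.
\end{proof}

\noindent{\bf Accuracy.} Write $\beta=\beta^{(0)}$. A standard Gaussian vector has norm at most $2\sqrt p$ with probability at least $1-\nu$. So Lemma~\ref{lem:pilot} gives $\max_k\|b_k-\beta^{(k)}\|\le r$ with probability at least $1-2K\nu$. The lemma also settles the two easy cases, since $K<C_0L$ implies $r^2\lesssim sL^2/N$. We now assume $d^2\le sL/n_0$ and $K\ge C_0L$, so that $h$ is small, and we condition on pilots within distance $r$.

\begin{lemma}\label{lem:score}
Fix $\theta$ with $\|\theta-\beta\|\le h$, and let $\bar G=K^{-1}\sum_{k\ge1}G_k$. Then $\|\E S_j(\theta)-\bar G(\theta)\|\le\bar b$, where $\bar b=Ch^{\alpha+1}$ for the polynomial release and $\bar b=1/N$ for the sampled release. In both cases $\|S_j(\theta)-\E S_j(\theta)\|_\infty\le\lambda$ with probability at least $1-3\nu$.
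\end{lemma}

\begin{proof}
We have $\|\theta-b_k\|\le2h$. The vector $g_{kj}$ is unbiased for the first term of \eqref{eq:split}. Apply Lemma~\ref{lem:conc} with $m=Kn_1\asymp N/L$, $V=C$ and $B=C\sqrt L$, and a Gaussian tail bound to the blurring noise. The average of the $g_{kj}$ is then within $CL/\sqrt N$ of its mean in every coordinate. It remains to treat the $Y_i$.

For the polynomial release, put $\delta_x=x^\top(b_k-\beta^{(k)})$ and $F_x(z)=\P(e\le z\mid x)=F(z+\delta_x\mid x)$. Let $\Pi_x$ be the polynomial of degree at most $\alpha$ that interpolates $F_x$ at $0,h,\dots,\alpha h$. The blurred copies are independent and unbiased given the record. Newton's forward difference formula therefore gives
\[
\E\{Y(\theta)\mid x\}=x\{\Pi_x(\Delta)-F_x(0)\}.
\]
Interpolation reproduces the polynomial $p_x(\cdot+\delta_x)$. Applying \eqref{eq:taylor} at $\Delta$ and at the nodes yields
\[
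|\Pi_x(\Delta)-F_x(\Delta)|\le Ch^{\alpha+1}(1+|\delta_x|/h+|\Delta|/h)^{2\alpha+1}.
\]
Both $\delta_x/h$ and $\Delta/h$ have bounded sub-Gaussian norms. Multiplying by $|x^\top u|$ for a unit vector $u$ and taking expectations proves the bias bound. Each coordinate of $Y(\theta)$ is bounded by a fixed number of products of at most $\alpha+1$ such sub-Gaussian variables. Lemma~\ref{lem:conc} applies with $V=C$ and $B=CL^{(\alpha+1)/2}$. It gives $CL/\sqrt N$, because $N\ge L^{\alpha+3}$.

For the sampled release, $Y(\theta)$ is unbiased for the second term of \eqref{eq:split} restricted to $|e|\le hL$. The omitted part vanishes unless $|\Delta|>hL$. Its expectation thus has norm at most $Ce^{-cL^2}\le1/N$. Given $x$, the two indicators differ with probability at most $\kappa|\Delta|$. So Lemma~\ref{lem:conc} applies with $V=Ch/\varrho$ and $B=C\sqrt L/\varrho$. If $\varrho=1$, it gives $CL/\sqrt N$. Otherwise it gives $Ch(\sqrt{L^3/T}+L^{7/2}/T)\lesssim h\sqrt{L^3/T}$, because $T\ge n\ge L^4$.
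\end{proof}

Soft thresholding is 1-Lipschitz. Also $\|{\rm soft}_t(\beta+z)-\beta\|\le2t\sqrt s$ whenever $\|z\|_\infty\le t$. By \eqref{eq:linear},
\[
\|\theta+\gamma\bar G(\theta)-\beta\|\le(1-\kappa^{-5})\|\theta-\beta\|+C\|\theta-\beta\|^2+Cd .
\]
The iterate $\theta_{j-1}$ is independent of batch $j$. If $\|\theta_{j-1}-\beta\|\le h$, Lemma~\ref{lem:score} therefore gives, with probability at least $1-3\nu$,
\begin{equation}\label{eq:rec}
\|\theta_j-\beta\|\le(1-\kappa^{-5}/2)\|\theta_{j-1}-\beta\|+Cd+\bar b+2\lambda\sqrt s .
\end{equation}
The constant multiplying $d$ does not depend on $C_h$. Choose $C_h$ large, and then $C_0$. Since $K\ge C_0L$, and $T\ge C_0sL^3$ in part (ii), the last three terms sum to at most $\kappa^{-5}h/2$. As $\|\theta_0-\beta\|\le h$, all iterates stay within $h$ of $\beta$. Iterating \eqref{eq:rec} gives
\[
\|\theta_J-\beta\|\lesssim e^{-L}+d+\bar b+\lambda\sqrt s ,
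\]
with total failure probability at most $(2K+3J)\nu\le1/N$. The two stated rates follow from $h^{\alpha+1}\lesssim r^{\alpha+1}+d$ and $h^2sL^3/T\lesssim s^2L^4/(nT)+d^2$.

\medskip\noindent{\bf Disclosure.} Fix a source, an allowed law, an attack and a record $i$. Let $\calS_i$ be the set that the rule names when record $i$ is withheld from the leak. Record $i$ can be singled out only if $x_i\in\calS_i$.

Suppose a vector $a$ with $\|a-a_0\|\le B$ is blurred at radius $B$, and that $\|z\|\le2\sqrt p$. Compare the density of the outcome with its density when $a_0$ is blurred. With $\varsigma=20(\alpha+1)B/\sqrt p$, the logarithm of the ratio is
\begin{equation}\label{eq:blur}
\frac{(a-a_0)^\top z}{\varsigma}+\frac{\|a-a_0\|^2}{2\varsigma^2}\le\frac p{8(\alpha+1)} .
\end{equation}
We take $a_0=\beta^{(k)}$ in Step 1 and $a_0=0$ in Steps 2 and 3a. In each case the conditions of \eqref{eq:blur} hold with probability at least $1-C\nu$. For Step 1 this is Lemma~\ref{lem:pilot}. For the other steps, a net argument shows that a vector with sub-Gaussian norm $t$ has length at most $Ct\sqrt p$ with probability $1-e^{-p}$. Hence $\|x_i\|\lesssim\sqrt p$, and a batch average has norm $\lesssim r+\sqrt{p/n_1}\lesssim\sqrt{pL/n}$.

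Now define a reference release that does not use record $i$. If the record enters Step 1, blur $\beta^{(k)}$ in place of the local fit and proceed as before. If it belongs to batch $j$, replace $g_{kj}$ by blurred zero and change the entry of record $i$ as follows. In Step 3a, make it uniform among the empty entry and the $\alpha$ possible integers, with any copies replaced by blurred zeros. In Step 3b, leave it empty. A record that is not used needs no change.

Under the reference release, $\calS_i$ is independent of $x_i$, so $\P(x_i\in\calS_i)\le e^{-p}$. Suppose record $i$ is not published in full. Then by \eqref{eq:blur}, outside an event of probability $C\nu$, the likelihood ratio of the actual release to the reference is at most $(\alpha+1)e^{p/4}\le e^{p/2}$. Consequently
\[
\P(i\text{ is singled out})\le\P(i\text{ is published in full})+C\nu+e^{-p/2}.
\]
The first term is zero in Step 3a and at most $2\kappa hL\varrho\le T/(2N)$ in Step 3b. The other terms sum to at most $1/2$ over all $N$ records. \qed

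\subsection{Proof of Theorem~\ref{thm:lower}}

Let $s_1=\lfloor s/2\rfloor$ and $m=\lfloor p/s_1\rfloor$, so that $s_1m\ge p/2$. Fix $s_1$ disjoint blocks of $m$ coordinates. Define a prior $\pi$ on $\theta\in\R^p$ as follows. Independently in each block, choose one coordinate uniformly and give it a value uniform on $[0,n^{-1/2}]$. All other coordinates are zero. For a complex function $\phi$, put
\[
\widehat\phi(x)=\int\phi(\theta)\,e^{{\rm i}\omega x^\top\theta}\,d\pi(\theta).
\]

The first lemma shows that $\widehat\phi$ can be large only on a set of exponentially small probability. It resembles the sharp Hausdorff--Young inequality of Beckner (1975), whose tensorization argument we use, and the anti-concentration bound of Chakrabarti and Regev (2012).

\begin{lemma}\label{lem:fourier}
For each $A\ge1$ there is $C_A\ge2$ such that the following holds. If $q\ge C_A$, $q\omega^2/n\ge C_A$ and $q'=q/(q-1)$, then for $x\sim N(0,I_p)$,
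\[
\big(\E|\widehat\phi(x)|^{qm}\big)^{1/(qm)}\le e^{-As_1/q}\,\|\phi\|_{L^{q'}(\pi)} .
\]
\end{lemma}

\begin{proof}
The map $\phi\mapsto\widehat\phi$ is a tensor product of operators, one for each block. For two factors ${\cal T}_1,{\cal T}_2$, Minkowski's integral inequality and $qm\ge q'$ give
\[
\|{\cal T}_1{\cal T}_2\phi\|_{qm}\le\|{\cal T}_1\|\,\big\|\|{\cal T}_2\phi\|_{L^{q'}(\theta_1)}\big\|_{L^{qm}(x_2)}
\le\|{\cal T}_1\|\,\big\|\|{\cal T}_2\phi\|_{L^{qm}(x_2)}\big\|_{L^{q'}(\theta_1)}\le\|{\cal T}_1\|\|{\cal T}_2\|\|\phi\|_{q'}.
\]
So it suffices to treat $s_1=1$. Write $\phi(j,u)$, where $j$ is the chosen coordinate and $u$ its value. Normalize so that $\int|\phi|\,d\pi=1$. Then $|\widehat\phi|\le1\le\|\phi\|_{q'}$, and we may assume $\|\phi\|_{q'}\le e^{A/q}$.

Under the probability measure $|\phi|\,d\pi$, the mean of $|\phi|^{q'-1}$ is at most $e^{A(q'-1)}$. By Jensen's inequality, the mean of $\log|\phi|$ is at most $A$. Its negative part has mean at most $1/e$, so its positive part has mean at most $A+1$. Thus this measure gives mass at most $1/4$ to each of $\{|\phi|>e^{4(A+1)}\}$ and $\{|\phi|<1/4\}$. It follows that $\pi(|\phi|\ge1/4)\ge2\vartheta$, where $\vartheta=e^{-4(A+1)}/4$. Call $j$ good if $\P_u\{|\phi(j,u)|\ge1/4\}\ge\vartheta$. At least $\vartheta m$ indices are good.

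For real $z$, define
\[
V_j(z)=\E_u|\phi(j,u)|-\big|\E_u\phi(j,u)e^{{\rm i}\omega zu}\big|
=\frac12\min_{|\chi|=1}\E_u\Big[|\phi(j,u)|\,\big|e^{{\rm i}\arg\phi(j,u)+{\rm i}\omega zu}-\chi\big|^2\Big].
\]
By the triangle inequality,
\begin{equation}\label{eq:two}
V_j(z)+V_j(z')\ge\frac14\min_{|\chi|=1}\E_u\Big[|\phi(j,u)|\,\big|e^{{\rm i}\omega(z-z')u}-\chi\big|^2\Big].
\end{equation}
Let $R=1+A/\vartheta$ and $\iota=1\wedge(\omega e^{-R}/\sqrt n)$, and suppose $|z-z'|\ge e^{-R}$. The angle $\omega(z-z')u$ is then uniform on an interval of length at least $\iota$. Hence $\P_u(|e^{{\rm i}\omega(z-z')u}-\chi|\le t)\le7t/\iota$ for all $t>0$. Taking $t=\vartheta\iota/14$ shows that, for good $j$, the right side of \eqref{eq:two} is at least $c\vartheta^3\iota^2$ with $c$ absolute. This exceeds $2R/q$ if $C_A$ is large.

For good $j$, the set $\{z:qV_j(z)\le R\}$ therefore has diameter at most $e^{-R}$. So $\E e^{-qV_j(x_j)}\le2e^{-R}\le e^{-A/\vartheta}$. Finally, $|\widehat\phi(x)|\le1-m^{-1}\sum_jV_j(x_j)$, and the coordinates of $x$ are independent. Thus
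\[
\E|\widehat\phi(x)|^{qm}\le\prod_j\E e^{-qV_j(x_j)}\le e^{-Am}. \qedhere
\]
\end{proof}

\noindent{\bf The hard laws.} Fix a smooth $w:\R\to[0,1]$ that equals one on $[-\tau_*/2,\tau_*/2]$ and vanishes outside $(-\tau_*,\tau_*)$. Choose $c_\tau\le\tau_*/8$ with $8c_\tau\|w'\|_\infty\le1/2$. Put $C_1=8\|w'\|_\infty^2+1$, and set
\[
A=\max(26,4C_1),\qquad q=\frac{s_1}L,\qquad\omega^2=\frac{C_AnL}{s_1},\qquad
\delta^2=\frac cL\min\Big\{\frac1{\omega^{2\alpha+2}},\frac{s_1}{(n+T)\omega^2}\Big\}.
\]
Then $\omega\ge1$, and Lemma~\ref{lem:fourier} applies with constant $e^{-As_1/q}=e^{-AL}$. Let $a=64\delta\sqrt L(\|w'\|_\infty+\omega)$. We take $c$ so small that
\begin{equation}\label{eq:small}
8\delta\sqrt L\,\omega^{\alpha+1}\le\tau_*/8,\qquad a\le1/2,\qquad(n+T)a^2\le s_1/8 .
\end{equation}

Let $\theta$ be in the support of $\pi$. Let $v$ be supported on the first $s_1$ coordinates with $\|v\|\le\delta$. Then $\beta=\theta+v$ is $s$-sparse. Call $x$ regular if $|x^\top\theta|\le c_\tau$ and $|x^\top v|\le8\delta\sqrt L$. Under $P_{\theta,v}$, let $x\sim N(0,I_p)$. For regular $x$, let $y$ have the distribution function
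\begin{equation}\label{eq:hard}
\tau+y-w(y)\big[x^\top\theta+x^\top v\cos\{\omega(y-x^\top\beta)\}\big],\qquad-\tau\le y\le1-\tau .
\end{equation}
For other $x$, let $y-x^\top\beta$ be uniform on $[-\tau,1-\tau]$.

For regular $x$, the derivative of \eqref{eq:hard} is $1+\zeta_\theta/8+\eta_\theta/8$, where
\begin{align*}
\zeta_\theta(x,y)&=-8w'(y)\,x^\top\theta\,I(|x^\top\theta|\le c_\tau),\\
\eta_\theta(x,y)&=-8\,x^\top v\,I(|x^\top v|\le8\delta\sqrt L)\,\partial_y\big[w(y)\cos\{\omega(y-x^\top v-x^\top\theta)\}\big].
\end{align*}
Both functions integrate to zero in $y$. We have $|\zeta_\theta|\le1/2$ and
\begin{equation}\label{eq:char}
\eta_\theta(x,y)={\rm Re}\{\chi(x,y)e^{{\rm i}\omega x^\top\theta}\},\qquad|\chi(x,y)|\le a,
\end{equation}
where $\chi$ does not depend on $\theta$. So \eqref{eq:hard} has a density between $7/8$ and $9/8$. For regular $x$ we also have $|x^\top\beta|\le\tau_*/4$, and hence \eqref{eq:hard} equals $\tau$ at $y=x^\top\beta$. On $[-1/\kappa,1/\kappa]$ the error density is $1+\omega x^\top v\sin(\omega z)$. By \eqref{eq:small}, its derivatives of orders $1,\dots,\alpha$ are bounded by one. Thus $P_{\theta,v}$ belongs to the model.

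Let $P_*$ be the product of $N(0,I_p)$ and the uniform law on $[-\tau,1-\tau]$. Let $P^\circ_{\theta,v}$ have density $1+\zeta_\theta/8+\eta_\theta/8$ with respect to $P_*$. It has the same feature law as $P_{\theta,v}$ and the same conditional law at regular $x$. Since $\|\theta\|^2\le s_1/n$, Gaussian tail bounds give
\begin{equation}\label{eq:tv}
{\rm TV}(P_{\theta,v},P^\circ_{\theta,v})\le\nu .
\end{equation}

\begin{lemma}[Information is bounded by disclosure]\label{lem:key}
Consider a release $M$ with disclosure $D$. Let ${\cal M}_{\theta,v}$ be its law when the records are drawn from $P^\circ_{\theta,v}$. For every $v$ as above,
\[
\int\KL({\cal M}_{\theta,v}\,\|\,{\cal M}_{\theta,0})\,d\pi(\theta)\le a^2D+1/N .
\]
\end{lemma}

\begin{proof}
Draw $\theta\sim\pi$. Give each record an independent label, which is \emph{blank}, \emph{tilt} or \emph{wave} with probabilities $3/4$, $1/8$ and $1/8$. Also give it an independent time uniform on $[0,1]$. Under $\P$, records with these labels have densities $1$, $1+\zeta_\theta$ and $1+\eta_\theta$ with respect to $P_*$. The release is computed from the records alone. Given $\theta$, the records are i.i.d.\ from $P^\circ_{\theta,v}$.

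Under $\Q$, let all records have law $P_*$. Then $\theta$ is independent of the collection ${\cal D}$ of labels, times, records and $M$. Write $\zeta_i,\eta_i$ for the values of $\zeta_\theta,\eta_\theta$ at record $i$, viewed as functions of $\theta$. We have
\[
\frac{d\P}{d\Q}=ZW,\qquad Z=\prod_{i\text{ tilt}}(1+\zeta_i),\qquad W=\prod_{i\text{ wave}}(1+\eta_i).
\]
By independence and \eqref{eq:small},
\begin{equation}\label{eq:second}
\E_\Q(ZW)^2\le\big(1+8\|w'\|_\infty^2s_1/n+a^2\big)^n\le e^{C_1s_1}.
\end{equation}
The law $d\P_0=Z\,d\Q$ corresponds to $v=0$. The likelihood ratio of $(\theta,M)$ is $\Lambda(\theta,M)=\E_{\P_0}(W\mid\theta,M)$, and we choose a version with values in $[2^{-n},2^n]$. The quantity to be bounded is $\E_\P\log\Lambda$.

\medskip\noindent\emph{Step 1: marking records.} Given ${\cal D}$, start with the function
\[
\phi(\cdot)=\Lambda(\cdot,M)Z(\cdot)/\Gamma,\qquad\Gamma=\int\Lambda(\theta,M)Z(\theta)\,d\pi(\theta).
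\]
Put $U=e^{As_1/2}$ and
\[
\calS(\phi)=\Big\{x:\Big|\int\phi\,I(\phi\le U)\,e^{{\rm i}\omega x^\top\theta}\,d\pi(\theta)\Big|>\nu\Big\}.
\]
Visit the wave records in order of time. If $x_i\in\calS(\phi)$, mark record $i$ and leave $\phi$ unchanged. Otherwise replace $\phi$ by $\phi(1+\eta_i)$. Let $\calJ$ be the set of marked records and $\phi_*$ the final function. Both are determined by ${\cal D}$.

The inequality
\[
\{\phi(1+\eta_i)\}\wedge U\le(\phi\wedge U)+\phi\,\eta_iI(\phi\le U)
\]
and \eqref{eq:char} show that each update raises $\int(\phi\wedge U)\,d\pi$ by at most $\nu$. Hence, at every stage,
\begin{equation}\label{eq:mass}
\int(\phi\wedge U)\,d\pi\le1+n\nu\le2 .
\end{equation}
It follows that $\|\phi I(\phi\le U)\|_{q'}\le2U^{1/q}=2e^{AL/2}$. By Lemma~\ref{lem:fourier} and Markov's inequality, the Gaussian measure of $\calS(\phi)$ is at most
\begin{equation}\label{eq:legal}
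\big(2e^{-AL/2+10L}\big)^{qm}\le e^{-2Lqm}=e^{-2s_1m}\le e^{-p}.
\end{equation}

\medskip\noindent\emph{Step 2: the marks yield an attack.} Fix the true $\theta$ and a time $t\in[0,1]$. Leak the tilt records and the wave records with times before $t$. Given the records and $M$, these leaks are independent, with probabilities
\[
\frac{(1+\zeta_i)+t(1+\eta_i)}{6+(1+\zeta_i)+(1+\eta_i)}\le\frac13 .
\]
An attacker who knows $(\theta,v)$ can draw the label and time of each leaked record from their conditional law given that record and its being leaked. This reproduces the joint law above. From these and $M$ she computes the current function $\phi_t$ at time $t$, and she names $\calS(\phi_t)$. By \eqref{eq:legal} this is an attack in the sense of Definition~\ref{def:disc}.

Under $P_{\theta,v}$ the attack singles out at most $D$ records on average. By \eqref{eq:tv}, under $P^\circ_{\theta,v}$ it singles out at most $D+n^2\nu$. Blank records are never leaked, so
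\[
\sum_i\P\{i\text{ is blank},\ x_i\in\calS(\phi_t)\}\le D+n^2\nu .
\]
Now compare the case where $i$ is a wave record with time $t$ to the case where $i$ is blank. In both cases $\phi_t$ is the same function of $M$ and of the other records, labels and times. The joint law of these objects and record $i$ in the first case has density $1+\eta_i\le3/2$ with respect to their law in the second. The two labels have probabilities in the ratio $1:6$. Integrating over $t$ gives
\begin{equation}\label{eq:marks}
\E_\P|\calJ|\le(D+n^2\nu)/4 .
\end{equation}

\medskip\noindent\emph{Step 3: only marked records contribute.} Let $W_\calJ=\prod_{i\in\calJ}(1+\eta_i)$. At the true $\theta$ we have $\phi_*=\Lambda ZW/(\Gamma W_\calJ)$, and so
\begin{equation}\label{eq:decomp}
\log\Lambda=\log W_\calJ+\log\frac{\Gamma(\phi_*\wedge U)}{ZW}+\log\frac{\phi_*}{\phi_*\wedge U}.
\end{equation}
Note that $\E_\Q\Gamma=\E_{\P_0}\Lambda=1$. By Jensen's inequality and \eqref{eq:mass}, the middle term has $\P$-expectation at most
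\[
\log\E_\Q\Big\{\Gamma\int(\phi_*\wedge U)\,d\pi\Big\}\le n\nu .
\]
Since $\phi_*\le32^n$, the last term of \eqref{eq:decomp} is at most $4nI(\phi_*>U)$. By \eqref{eq:mass}, $\Q(\phi_*>U)\le2/U$. The Cauchy--Schwarz inequality and \eqref{eq:second} give $\P(\phi_*>U)\le(2e^{C_1s_1}/U)^{1/2}\le\nu$. Therefore
\begin{equation}\label{eq:reduce}
\E_\P\log\Lambda\le\sum_i\E_\P\{\eta_iI(i\in\calJ)\}+5n\nu .
\end{equation}

\medskip\noindent\emph{Step 4: the contribution of a marked record.} For a wave record write $W=W_{-i}(1+\eta_i)$. Then
\[
\E_\P\{\eta_iI(i\in\calJ)\}=\E_\Q\{ZW_{-i}\eta_iI(i\in\calJ)\}+\E_\Q\{ZW_{-i}\eta_i^2I(i\in\calJ)\}.
\]
The second term is at most $2a^2\P(i\in\calJ)$, because $W_{-i}\le2W$. In the first term we integrate over $\theta$ first, as $\calJ$ is determined by ${\cal D}$. Condition on $i$ being a wave record. Under $\Q$, $x_i$ is then independent of the function $ZW_{-i}$. By \eqref{eq:char} and Lemma~\ref{lem:fourier}, the first term is at most
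\[
\E_\Q\big|\widehat{ZW_{-i}}(x_i)\big|\le e^{-AL}\big\{\E_\Q(ZW_{-i})^{q'}\big\}^{1/q'}\le e^{-AL}\big\{\E_\Q(ZW_{-i})^2\big\}^{1/q}\le e^{-(A-C_1)L}\le\nu .
\]
Here the expectations are conditional on the label. We used H\"older's inequality with $\E_\Q ZW_{-i}=1$, and then \eqref{eq:second} for $n-1$ records. Combining this with \eqref{eq:marks} and \eqref{eq:reduce} gives $\E_\P\log\Lambda\le a^2D+7n^2\nu\le a^2D+1/N$.
\end{proof}

\noindent{\bf Completion of the proof.} Let $v$ be uniform on a $\delta/2$-separated subset of the $\delta$-ball in $\R^{s_1}$ with at least $2^{s_1}$ points. Draw $\theta\sim\pi$ independently. Give all $K+1$ sites the law $P^\circ_{\theta,v}$, and reveal $\theta$ to the target.

Given $(\theta,v)$, the releases and the target records are independent. One target record has divergence at most $a^2$ from its law at $v=0$, by the chi-square bound. Taking $v=0$ as the reference and applying Lemma~\ref{lem:key}, the mutual information between $v$ and everything the target sees is at most
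\[
n_0a^2+\sum_{k=1}^K(a^2D_k+1/N)\le(n+T)a^2+1\le s_1/8+1 .
\]
By Fano's inequality, every guess of $v$ is wrong with probability at least
\[
1-\frac{s_1/8+1+\log2}{s_1\log2}\ge\frac34 .
\]
An estimate at distance less than $\delta/4$ from $\theta+v$ identifies $v$. By \eqref{eq:tv}, replacing $P^\circ_{\theta,v}$ with $P_{\theta,v}$ changes probabilities by at most $2N\nu$. So for some $(\theta,v)$ the error is at least $\delta/4$ with probability at least $1/2$. All sites share one coefficient, so this configuration is allowed for every $d$. Finally,
\[
\delta^2\asymp\min\Big\{\frac{(s/n)^{\alpha+1}}{L^{\alpha+2}},\frac{s^2}{n(n+T)L^2}\Big\}\asymp\min\Big\{\frac{(s/n)^{\alpha+1}}{L^{\alpha+2}},\frac{s^2}{nTL^2}\Big\}.
\]

The other two terms are standard and hold even for pooled data. Take standard Gaussian features and independent unit-variance normal errors with $\tau$th quantile zero. A record with coefficient $v$ has divergence $\|v\|^2/2$ from one with coefficient zero. Giving every site the coefficient $v$, the same Fano argument works with $\delta^2=cs/N$. Giving the sources coefficient zero and the target $v$, it works with $\delta^2=d^2\wedge(cs/n_0)$. The largest of the three bounds is at least a third of their sum. \qed

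\subsection{Proofs of Corollaries~\ref{cor:rate} and~\ref{cor:dp}}

For Corollary~\ref{cor:rate}, use the polynomial release if $T\le s(n/s)^\alpha$. Otherwise $T\ge n$, and we use the sampled release. Theorems~\ref{thm:upper} and~\ref{thm:lower} give the two bounds on $R^*(T)$. Substituting $T=1$ and $T=Ks$ gives the sufficiency claims. For the converse, the lower bound implies
\[
\min\{(s/n)^{\alpha+1},s^2/(nT)\}\lesssim\mu L^{\alpha+2}s/(nK).
\]
The condition on $K$ makes the first entry too large to satisfy this inequality, so the second entry must satisfy it.

For Corollary~\ref{cor:dp}(i), let $\calS_i$ be as in the proof of Theorem~\ref{thm:upper}. If the release is computed with record $i$ replaced by a fixed record, $\calS_i$ is independent of $x_i$. Differential privacy therefore gives $\P(x_i\in\calS_i)\le e^{p/2}e^{-p}+1/K$. The total disclosure is at most $n+1$, and Theorem~\ref{thm:lower} applies.

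For (ii), let ${\cal F}$ consist of the leak and the attacker's random numbers, and let $Y$ be the number of records singled out. Given ${\cal F}$, the unleaked records are independent with densities at most $2$ relative to $P$. If $M_k$ were replaced by a conditionally independent copy, we would thus have $\E e^{pY/2}\le(1+2e^{-p/2})^n$. Since ${\cal F}$ and $M_k$ are independent given the records, conditioning on ${\cal F}$ does not increase the mutual information between $M_k$ and the records. The Donsker--Varadhan inequality now gives $(p/2)\E Y\le I_k+2ne^{-p/2}$. Summing over $k$ proves the claim. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}.

Auddy, A., Peng, X. and Paul, S. (2026). Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656.

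Bai, R., Zhang, Y., Yang, H. and Zhu, Z. (2024). Transfer learning for high-dimensional quantile regression with distribution shift. arXiv:2411.19933.

Beckner, W. (1975). Inequalities in Fourier analysis. \emph{Ann. Math.} 102, 159--182.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} 39, 82--130.

Brown, G., Bun, M., Feldman, V., Smith, A. and Talwar, K. (2021). When is memorization of irrelevant training data necessary for high-accuracy learning? \emph{STOC}.

Cesa-Bianchi, N., Shalev-Shwartz, S. and Shamir, O. (2011). Online learning of noisy data. \emph{IEEE Trans. Inform. Theory} 57, 7907--7931.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM J. Comput.} 41, 1299--1317.

Chen, X., Liu, W., Mao, X. and Yang, Z. (2020). Distributed high-dimensional regression under a quantile loss function. \emph{J. Mach. Learn. Res.} 21.

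Cohen, A. and Nissim, K. (2020). Towards formalizing the GDPR's notion of singling out. \emph{Proc. Natl. Acad. Sci.} 117, 8344--8352.

Feldman, V., Kornowski, G. and Lyu, X. (2025). Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.

Fithian, W. and Hastie, T. (2014). Local case-control sampling: efficient subsampling in imbalanced data sets. \emph{Ann. Statist.} 42, 1693--1724.

Huang, J., Wang, M. and Wu, Y. (2022). Estimation and inference for transfer learning with high-dimensional quantile regression. arXiv:2211.14578.

Jin, J., Yan, J., Aseltine, R. H. and Chen, K. (2024). Transfer learning with large-scale quantile regression. \emph{Technometrics} 66, 381--393. arXiv:2212.06693.

Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

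Li, K. and Wang, B. (2026). Clouded representatives and score matching for distributed quantile regression. arXiv:2611.07273.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. \emph{J. R. Stat. Soc. B} 84, 149--173.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.

Portnoy, S. and Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise. \emph{Statist. Sci.} 12, 279--300.

Salehkaleybar, S., Sharifnassab, A. and Golestani, S. J. (2021). One-shot federated learning: theoretical limits and algorithms to achieve them. \emph{J. Mach. Learn. Res.} 22.

Tan, K. M., Battey, H. and Zhou, W.-X. (2022). Communication-constrained distributed quantile regression with optimal statistical guarantees. \emph{J. Mach. Learn. Res.} 23.

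Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. \emph{J. Amer. Statist. Assoc.} 118, 2684--2697.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.} 36, 614--645.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. \emph{Ann. Statist.} 47, 1634--1662.

Zhang, Y. and Zhu, Z. (2022). Transfer learning for high-dimensional quantile regression via convolution smoothing. arXiv:2212.00428.

Zheng, K., Mou, W. and Wang, L. (2017). Collect at once, use effectively: making non-interactive locally private learning possible. \emph{ICML}.

\endgroup
\end{document}
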